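\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hub}{\mathcal{H}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\init}{m_{\mathsf{init}}}
\newcommand{\upd}{\alpha_{\mathsf{upd}}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rk}{\mathsf{rk}}

\title{A Short Proof that Chromatic-Finite-Memory Determinacy\\
on Infinite Graphs Characterizes Omega-Regularity}
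\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouyer, Randour, and Vandenhove proved that a set of infinite words is
$\omega$-regular exactly when, taken as a winning condition, it is determined
and lets both players play optimally with a finite chromatic memory in all
edge-colored arenas, of any size and branching. The long part of their proof
builds a parity automaton by ordering the cycles of a memory structure. We give
a proof that needs no such order. We alternately discard the transitions that
lie on no losing cycle and those that lie on no winning cycle. A short argument
shows that nothing is left after finitely many rounds, and the round in which a
transition disappears gives its priority. The proof yields the full theorem:
the alphabet is arbitrary, the automaton has the same transition structure as in
the original result, and the one-to-two-player lift follows.
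\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Games and memory.}
Two players move a token forever along the colored edges of a graph, and the
first one wins if the resulting sequence of colors belongs to a given language
$W$. A basic question about $W$ is what the players must remember in order to
play well. We consider \emph{chromatic} finite memories, which are finite
automata reading the colors seen so far. Graphs may be infinite and infinitely
branching, and a strategy counts as optimal only if it wins from every state
from which its owner can win.

\paragraph{$\omega$-regular languages.}
Parity games are memoryless-determined~\cite{EJ91,Mos91,Zie98}, so a
deterministic parity automaton for $W$ is a sufficient memory for both players.
Colcombet and Niwi\'nski~\cite{CN06} found a converse: a prefix-independent
condition that is memoryless-determined in all edge-colored arenas is a parity
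condition. Bouyer, Randour, and Vandenhove~\cite{BRV23} (see also~\cite{Van23})
extended it to arbitrary conditions and finite memory. They showed that if a
chromatic finite memory $\M$ suffices for both players, even just in one-player
arenas, then $W$ is recognized by a parity automaton built on the product of
$\M$ with the automaton of the right congruence of $W$.

Their proof has two steps. The first uses games to obtain two combinatorial
properties of $W$. The second turns these properties into a parity automaton,
and it is by far the longer one. It shows that the outcome of a cycle survives
several kinds of repetition and reordering, defines when two possibly disjoint
cycles compete and which one dominates, derives a preorder of finite height and
width, and finally transfers priorities from cycles to transitions. This takes
sixteen lemmas and corollaries~\cite[Section~5]{BRV23}.

\paragraph{Contributions.}
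We prove the same results (Theorems~\ref{thm:main} and~\ref{thm:char}) with a
second step made of three short lemmas. Priorities are defined directly on
transitions. Starting from all transitions, we keep those that lie on a losing
cycle, then those that lie on a winning cycle of what remains, and so on. If
this process ends with the empty set, it is almost immediate that it defines the
right parity condition. So the whole problem is termination, and we solve it by
observing that a path of surviving transitions can always be closed into a cycle
with the outcome required in that round (Lemma~\ref{lem:close}).

We never compare two cycles, and the only operations under which we need
outcomes to be preserved are rotation and the concatenation of cycles with the
same outcome. We also include a compact proof of the first step. The only result
used without proof is the memoryless determinacy of parity games. As
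in~\cite{BRV23}, it serves only to go from automata to strategies.

\paragraph{Related works.}
The statements we prove and the two properties at their center are due
to~\cite{BRV23}. So are the arenas of Section~\ref{sec:games}, whose arguments
we only streamline. Bracketing one infinite product in two ways
(Lemma~\ref{lem:basic}(c)), and exchanging quantifiers by this means (in
Lemma~\ref{lem:finite}), are ideas of~\cite{CN06} that are also used
in~\cite{BRV23}. The nested cycle built in Lemma~\ref{lem:close} has the same
shape as one in the last lemma of~\cite[Section~5]{BRV23}. There its pieces may
have different outcomes, and the preorder is needed to evaluate it.

Nested sets of cycles with alternating outcomes are a classical tool. They
appear in Wagner's chains~\cite{Wag79}, in Zielonka trees~\cite{Zie98}, in the
minimization of priorities by Carton and Maceiras~\cite{CM99}, and in the
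alternating cycle decomposition~\cite{CCFL24}, which also characterizes the
Muller automata that can be relabeled as parity automata. Closest to our
construction are the precise priority mappings of Bohn and L\"oding~\cite{BL24},
who also show that paths of a normalized parity automaton can be closed into
suitable loops. These constructions start from a condition already known to be
$\omega$-regular. What we add is that the decomposition can be carried out
before regularity is known, over any alphabet, and that its termination proves
regularity.

We know of no proof of the full theorem other than that of~\cite{BRV23}.
The recent variants of the Colcombet--Niwi\'nski theorem for vertex-colored
arenas~\cite{BLR26} and for lasso games~\cite{Zyn26} follow the order-based
method of~\cite{CN06}. Casares and Ohlmann~\cite[Section~7]{CO26} characterize
the memoryless-determined conditions without assuming prefix-independence.

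\paragraph{Structure.}
Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:results} states
the main theorem and derives the characterization from it. The two items of the
main theorem are proved in Sections~\ref{sec:games} and~\ref{sec:parity}, which
are independent of each other.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BRV23}. Throughout, $C$ is a non-empty set of
\emph{colors}, of any cardinality, and $W\subseteq C^\omega$ is a \emph{winning
condition}, with complement $\overline{W}$.

\paragraph{Arenas.}
An \emph{arena} $\A$ has a non-empty set $S$ of states, each owned by one of the
players $\Pone$ and $\Ptwo$, and a set $E\subseteq S\times C\times S$ of edges,
with at least one edge leaving each state. It is a \emph{one-player arena} of a
player who owns all its states, and it is \emph{countable} if $S$ and $E$ are at
most countable. A \emph{play} is an infinite sequence of consecutive edges. It
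is won by $\Pone$ if its sequence of colors is in $W$, and by $\Ptwo$ otherwise.

\paragraph{Skeletons.}
A \emph{skeleton} $\M=(M,\init,\upd)$ consists of a finite set $M$ of states, an
initial state $\init$, and a function $\upd\colon M\times C\to M$. A finite word
\emph{leads to} the state reached by reading it from $\init$, and we require
every state to be reachable. The \emph{product} $\M\otimes\M'$ runs two
skeletons in parallel and keeps the reachable pairs of states.

A \emph{transition} is a pair $(m,c)\in M\times C$; it goes from $m$ to
$\upd(m,c)$. A \emph{path} is a non-empty, finite or infinite, sequence $\pi$ of
consecutive transitions, and its \emph{label} $\col(\pi)$ is its sequence of
colors. A \emph{cycle on $m$} is a finite path from $m$ to $m$; it may repeat
states and transitions. A path is \emph{in} a set of transitions if all its
transitions belong to that set. The \emph{run} of $w\in C^\omega$ is the path
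from $\init$ with label $w$.

\paragraph{Strategies and determinacy.}
A \emph{strategy} of a player selects an outgoing edge after each finite history
that ends in one of that player's states. It is \emph{based on $\M$} if this
edge depends only on the current arena state and on the state of $\M$ to which
the colors of the history lead. It is \emph{memoryless} if the edge depends on
the arena state alone. A strategy \emph{wins from $s$} if its owner wins all the
plays from $s$ that follow it. It is \emph{optimal} if it wins from every state
from which its owner has a winning strategy.

We call $W$ \emph{$\M$-determined} if, in every arena, each state is winning for
some player and both players have an optimal strategy based on $\M$. We call it
\emph{one-player $\M$-determined} if each player has an optimal strategy based
on $\M$ in each of their one-player arenas. It is \emph{(one-player)
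chromatic-finite-memory determined} if it is (one-player) $\M$-determined for
some skeleton $\M$.

\paragraph{$\omega$-regular languages.}
A \emph{parity automaton on top of $\M$} is given by a priority function
$p\colon M\times C\to\{0,\ldots,n\}$. It recognizes the set of words whose run
$t_1t_2\ldots$ has an even value of $\limsup_j p(t_j)$. The languages recognized
by parity automata are the \emph{$\omega$-regular} ones.

We use the following classical theorem~\cite{EJ91,Mos91,Zie98}; see
also~\cite{LeR18}. Give each edge of an arbitrary arena a priority in
$\{0,\ldots,n\}$, and let $\Pone$ win a play if the largest priority seen
infinitely often is even. Then the states split into two regions, one per
player, and each player has a memoryless strategy that wins from all the states
of their region. (To deduce this from the version with priorities on states,
subdivide each edge and give priority $0$ to the original states.)

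\paragraph{Right congruence.}
For $u,v\in C^*$, we write $u\sim v$ if $ux\in W\Leftrightarrow vx\in W$ for all
$x\in C^\omega$. If $\sim$ has finite index, that is, finitely many classes,
these classes form a skeleton $\M_\sim$ with initial state $[\varepsilon]$ and
update $([u],c)\mapsto[uc]$.

\section{Concepts and main results}\label{sec:results}

The link between games and automata is made by two properties
from~\cite{BRV23}.

\begin{definition}
Condition $W$ is \emph{$\M$-prefix-independent} if $u\sim v$ whenever $u$ and
$v$ lead to the same state of $\M$.
\end{definition}

\begin{definition}
Condition $W$ is \emph{$\M$-cycle-consistent} if the following holds for both
$K=W$ and $K=\overline{W}$. Whenever $u\in C^*$ leads to a state $m$, and
$y_1,y_2,\ldots$ are labels of cycles on $m$ with $uy_j^\omega\in K$ for all
$j$, we have $uy_1y_2\ldots\in K$.
\end{definition}

\paragraph{Main results.}
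The first statement is the main technical theorem of~\cite{BRV23}. We build in
the remark, also made there, that countable arenas are enough.

\begin{theorem}\label{thm:main}
Let $W\subseteq C^\omega$ and let $\M$ be a skeleton.
\begin{enumerate}
\item If each player has an optimal strategy based on $\M$ in each of their
countable one-player arenas, then $\sim$ has finite index and $W$ is
$\M$-cycle-consistent.
\item If $W$ is $\M$-prefix-independent and $\M$-cycle-consistent, then $W$ is
recognized by a parity automaton on top of $\M$.
\end{enumerate}
\end{theorem}

The characterization of $\omega$-regularity and the one-to-two-player lift
follow together.

\begin{theorem}[Characterization and lift]\label{thm:char}
For every $W\subseteq C^\omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $W$ is $\omega$-regular;
\item[(ii)] $W$ is chromatic-finite-memory determined;
\item[(iii)] $W$ is one-player chromatic-finite-memory determined.
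\end{enumerate}
Moreover, if $W$ is one-player $\M$-determined, then it is recognized by a
parity automaton on top of $\M_\sim\otimes\M$, and it is
$(\M_\sim\otimes\M)$-determined.
\end{theorem}

\begin{proof}
For (i)$\Rightarrow$(ii), suppose that a priority function $p$ on a skeleton
$\M$ recognizes $W$. Given an arena $\A$, form an arena on $S\times M$ in which
$(s,m)$ has the same owner as $s$, and each edge $(s,c,s')$ yields edges
$((s,m),c,(s',\upd(m,c)))$ of priority $p(m,c)$. Plays of $\A$ from $s$
correspond to plays of this parity game from $(s,\init)$, with the same winner.
The two memoryless winning strategies of the parity game thus give two
strategies based on $\M$ in $\A$, one of which wins from each state. Both are
then optimal, so $W$ is $\M$-determined.

The implication (ii)$\Rightarrow$(iii) is immediate. Finally, let $W$ be
one-player $\M$-determined. By the first item of Theorem~\ref{thm:main}, the
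skeleton $\N=\M_\sim\otimes\M$ exists and $W$ is $\M$-cycle-consistent. The
first component of $\N$ makes $W$ $\N$-prefix-independent. Each cycle of $\N$
projects to a cycle of $\M$ with the same label, so $W$ is
$\N$-cycle-consistent. By the second item, a parity automaton on top of $\N$
recognizes $W$. This gives (i), and the first paragraph shows that $W$ is
$\N$-determined.
\end{proof}

When $\M$ and $\M_\sim$ both have a single state, priorities are carried by the
colors themselves, which is the conclusion of~\cite{CN06}.

\section{Two consequences of finite memory in one-player games}\label{sec:games}

In this section, we assume the hypothesis of the first item of
Theorem~\ref{thm:main}. One family of arenas gives both conclusions.

\paragraph{Hub arenas.}
Fix $m\in M$. Let $U$ be a non-empty countable set of finite words leading to
$m$. Let $Y$ be a non-empty countable set of words, each of which is infinite or
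labels a cycle on $m$. The arena $\Hub(U,Y)$ has a central state $h$ and the
following chains of edges, which share no other state:
\begin{itemize}
\item for each $u\in U$, a chain labeled $u$ from a state $s_u$ to $h$ (with
$s_\varepsilon=h$);
\item for each $y\in Y$, a chain labeled $y$ that leaves $h$, and returns to $h$
if $y$ is finite.
\end{itemize}
We may give this countable arena to either player. Only $h$ offers a choice, and
in a play from any $s_u$, the memory state is $m$ at every visit to $h$. Hence a
strategy based on $\M$ \emph{selects a single $y\in Y$}: from each $s_u$, it
produces $uy$ if $y$ is infinite and $uy^\omega$ if $y$ is finite.

\begin{lemma}\label{lem:index}
The right congruence $\sim$ has finite index.
\end{lemma}

\begin{proof}
Otherwise, since $M$ is finite, there is a countably infinite set $U$ of
pairwise inequivalent words leading to the same state. For $x\in C^\omega$, let
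$U_x=\{u\in U\mid ux\in W\}$. Choose a countable set $X\subseteq C^\omega$ such
that any two words of $U$ are separated by some $U_x$ with $x\in X$. As $U$ is
infinite, so is the family $\mathcal{F}=\{U_x\mid x\in X\}$.

Let $Y\subseteq X$ be non-empty. When $\Pone$ owns $\Hub(U,Y)$, she can win from
$s_u$ exactly if $u\in\bigcup_{y\in Y}U_y$. An optimal strategy based on $\M$
achieves this with a single $y$, so the union is one of the sets $U_y$. When
$\Ptwo$ owns the arena, he can win from $s_u$ exactly if
$u\notin\bigcap_{y\in Y}U_y$, so the intersection is also one of these sets.
Thus every non-empty subfamily of $\mathcal{F}$ has a greatest and a least
element. But removing the greatest element of $\mathcal{F}$ again and again
lists an infinite strictly decreasing chain, which has no least element.
\end{proof}

\begin{lemma}\label{lem:consistent}
Condition $W$ is $\M$-cycle-consistent.
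\end{lemma}

\begin{proof}
Let $K\in\{W,\overline{W}\}$, let $u$ lead to $m$, and let $y_1,y_2,\ldots$
label cycles on $m$. Suppose that $uy_1y_2\ldots\notin K$. Give
$\Hub(\{u\},\{y_1,y_2,\ldots\})$ to the player who wins the words outside $K$.
This player can win from $s_u$, and can therefore do so with a strategy based on
$\M$. Hence $uy_j^\omega\notin K$ for some $j$.
\end{proof}

These two lemmas form the first item of Theorem~\ref{thm:main}.

\section{From the two properties to a parity automaton}\label{sec:parity}

We now assume only that $W$ is $\M$-prefix-independent and
$\M$-cycle-consistent. The symbol $\equiv$ denotes congruence modulo $2$.

\paragraph{Values of paths.}
Let $\rho$ be an infinite path from a state $m$, and let $u$ lead to $m$. Set
$\val(\rho)=0$ if $u\,\col(\rho)\in W$, and $\val(\rho)=1$ otherwise. By
$\M$-prefix-independence, the choice of $u$ does not matter. For a cycle
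$\gamma$, set $\val(\gamma)=\val(\gamma^\omega)$. We use only two facts about
values. The first comes from the definition, and the second is
$\M$-cycle-consistency.
\begin{enumerate}
\item[(V1)] Deleting a finite prefix of an infinite path does not change its
value.
\item[(V2)] If $\gamma_1,\gamma_2,\ldots$ are cycles on the same state, all of
value $b$, then $\val(\gamma_1\gamma_2\ldots)=b$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] A cycle $\pi\pi'$ has the same value as its rotation $\pi'\pi$.
\item[(b)] If two cycles on the same state have value $b$, so does their
concatenation.
\item[(c)] There is no sequence $\gamma_1,\gamma_2,\ldots$ of cycles on the same
state such that $\val(\gamma_j\gamma_{j+1})\equiv j$ for all $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from (V1), since $(\pi\pi')^\omega=\pi(\pi'\pi)^\omega$. Item
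(b) is a special case of (V2). For a sequence as in (c), the path
$(\gamma_1\gamma_2)(\gamma_3\gamma_4)\ldots$ would have value $1$ by (V2), and
its suffix $(\gamma_2\gamma_3)(\gamma_4\gamma_5)\ldots$ would have value $0$.
This contradicts (V1).
\end{proof}

\paragraph{Layers of transitions.}
Here is the construction.

\begin{definition}\label{def:layers}
Let $T_0=M\times C$. For $i\ge1$, an \emph{$i$-cycle} is a cycle $\gamma$ in
$T_{i-1}$ with $\val(\gamma)\equiv i$, and $T_i$ is the set of transitions that
occur in some $i$-cycle.
\end{definition}

Thus $T_0\supseteq T_1\supseteq\cdots$, and every $i$-cycle is in $T_i$. By
Lemma~\ref{lem:basic}(a,b), the $i$-cycles are closed under rotation and under
concatenation on a common state. By definition, each transition of $T_i$ lies on
an $i$-cycle. The key point is that this extends to paths.

\begin{lemma}[Closing a path]\label{lem:close}
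Let $i\ge1$. For every finite path $\pi$ in $T_i$, there is a path $\pi'$ in
$T_i$ such that $\pi\pi'$ is an $i$-cycle.
\end{lemma}

\begin{proof}
We use induction on the length of the path. For a single transition $t$, rotate
an $i$-cycle containing $t$ so that it starts with $t$, and traverse it twice to
make the remainder non-empty. For a path $\pi t$, take $i$-cycles $\pi\pi'$ and
$t\tau$. Then $\pi'\pi$ and $t\tau$ are $i$-cycles on the same state. So
$\pi'\pi t\tau$ is an $i$-cycle, and so is its rotation $(\pi t)(\tau\pi')$.
\end{proof}

\begin{lemma}[Termination]\label{lem:finite}
There is an $n$ such that $T_n=\emptyset$.
\end{lemma}

\begin{proof}
Otherwise, every $T_i$ contains a cycle. Since $M$ is finite and the sets $T_i$
decrease, there is a state $m$ such that, for all $i\ge1$, the set $\Gamma_i$ of
cycles on $m$ in $T_i$ is non-empty. We claim that for each $i\ge1$,
\begin{equation}\label{eq:top}
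\text{some $\delta_i\in\Gamma_i$ satisfies $\val(\delta_i\gamma)\equiv i$ for
all $\gamma\in\Gamma_i$.}
\end{equation}
If this fails for some $i$, then every $\gamma\in\Gamma_i$ has a
$\gamma'\in\Gamma_i$ with $\val(\gamma\gamma')\not\equiv i$. By
Lemma~\ref{lem:close}, it also has a $\gamma''\in\Gamma_i$ with
$\val(\gamma\gamma'')\equiv i$. Both values being available at every step, we
can start from any $\gamma_1\in\Gamma_i$ and successively choose
$\gamma_{j+1}\in\Gamma_i$ with $\val(\gamma_j\gamma_{j+1})\equiv j$. This
contradicts Lemma~\ref{lem:basic}(c), and proves~\eqref{eq:top}.

Now $\delta_{i+1}\in\Gamma_{i+1}\subseteq\Gamma_i$, so
$\val(\delta_i\delta_{i+1})\equiv i$ for all $i\ge1$. This again contradicts
Lemma~\ref{lem:basic}(c).
\end{proof}

\paragraph{The priority function.}
Fix an even $n$ with $T_n=\emptyset$. For a transition $t$, define its
\emph{rank} and its priority by
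\[
\rk(t)=\max\{i\mid t\in T_i\},\qquad p(t)=n-\rk(t).
\]

\begin{proposition}\label{prop:recognize}
The parity automaton on top of $\M$ given by $p$ recognizes $W$.
\end{proposition}

\begin{proof}
Let $\rho$ be the run of a word $w$, and let $i$ be the least rank that occurs
infinitely often in $\rho$. Some suffix of $\rho$ is in $T_i$. As $M$ is finite,
there is a state $m$ that this suffix leaves infinitely often through a
transition of rank $i$. Cutting just before these transitions, we write $\rho$
as a finite prefix followed by cycles $\gamma_1,\gamma_2,\ldots$ on $m$. Each
$\gamma_j$ is in $T_i$ and starts with a transition outside $T_{i+1}$. It is
therefore not an $(i+1)$-cycle, which means that $\val(\gamma_j)\equiv i$. By
(V2) and (V1), $\val(\rho)\equiv i$. Hence $w\in W$ if and only if $i$ is even,
that is, if and only if the largest priority seen infinitely often, $n-i$, is
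even.
\end{proof}

This is the second item of Theorem~\ref{thm:main}, and all the proofs are
complete.

\begin{example}
Let $C=\{a,b,c\}$ and let $W$ require infinitely many $a$'s and infinitely many
$b$'s. As in~\cite[Section~3]{BRV23}, take the two-state skeleton that moves
from $\init$ to $m'$ on $b$, moves back on $a$, and otherwise stays in place. A
cycle has value $0$ exactly if it changes state. So $T_1$ consists of the four
self-loops, and $T_2=\emptyset$. With $n=2$, the self-loops get priority $1$ and
the two other transitions get priority $2$.
\end{example}

\begin{remark}
The ranks are canonical. Let $q\colon M\times C\to\{0,\ldots,k\}$ recognize $W$
under the convention that the \emph{least} priority seen infinitely often must
be even. Then $\rk\le q$. Indeed, if $q\ge i$ on $T_i$, the least value of $q$
on an $(i+1)$-cycle is at least $i$ and has the parity of $i+1$, so $q\ge i+1$
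on $T_{i+1}$. Thus $\rk$ is the pointwise least such function, which is the
normal form considered in~\cite{CM99,BL24}.
\end{remark}

\section{Conclusion}

The theorem of Bouyer, Randour, and Vandenhove does not require an analysis of
how cycles dominate one another. Its combinatorial content is that the
alternating removal of transitions in Definition~\ref{def:layers} terminates.
This follows from closing paths into cycles and from the bracketing argument of
Colcombet and Niwi\'nski, and neither depends on the size of the alphabet. Since
we obtain the same statements, the applications to discounted-sum, mean-payoff,
and total-payoff conditions in~\cite{BRV23} can be based on this proof without
change.

\end{document}
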